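# How many conformational states can photon arrival data certify?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Photon arrivals from a single molecule form a Cox process driven by the molecule's conformation. Does the conformation move among a few states or over a continuum? A finite record cannot prove a continuum, but it can give a lower bound on the number of states. We study how large this bound can be for a molecule in equilibrium. We construct a lower confidence bound that is valid in finite samples for every reversible chain, with no condition on transition rates or mixing. Suppose the conformation is a $d$-dimensional diffusion whose coefficients are polynomials in the arrival rates. Then the bound from a record of length $T$ grows as $T^{d/4+o(1)}$. No valid bound does better, because a chain with a large multiple of $T^{d/4}$ states produces almost the same data. For general smooth continuum models, including long-range dependent ones, the bound grows at least as $T^{1/8-o(1)}$. By contrast, $O(\log^2T)$ states reproduce the autocorrelation function.

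## 1. Introduction

A laser-excited molecule emits photons at a rate that depends on its conformation. Since the conformation fluctuates, the arrival times form a doubly stochastic Poisson process, or Cox process. The experimenter sees only the arrivals and wants to describe the hidden motion.

Zhang and Kou (2010) developed kernel estimates of the arrival rate and its autocorrelation function (ACF). They used them to ask whether a protein has few conformational states or many. Their estimated ACFs were poorly fitted by three exponentials, which they read as evidence for a continuum. They left two problems open: inference under long-range dependence, where their confidence intervals fail, and the use of higher-order correlations. The scientific question remains delicate. When the true motion is diffusive, the number of states reported by hidden Markov methods changes with binning and noise [Schweiger, Saurabh and Pressé (2025)].

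Finite chains approximate diffusions arbitrarily well [Kushner and Dupuis (2001); Kontoyiannis and Meyn (2009)]. As with the number of components of a mixture [Donoho (1988)], inference must therefore be one-sided. We ask for the largest $n$ for which a record of length $T$ can establish that every equilibrium explanation needs at least $n$ states.

The answer is a power of $T$, and for polynomial diffusions we determine the exponent. It is $d/4$, where $d$ is the dimension of the motion. The case $d=1$ needs one detector, and the general case needs at least $d$ detectors. One confidence bound attains the exponent without knowledge of the model or of $d$. It uses higher-order correlations, and its analysis needs no mixing rate. For $d>4$ it certifies more states than there are photons in the record.

Earlier work on hidden Markov order concerns mainly rank bounds [Gilbert (1959)] and estimation of a fixed finite order [Gassiat and Boucheron (2003)]. Baumann and Linnhoff-Popien (2026) bound the size of driven networks from oscillating correlations, which reversible models do not have. The static analogue of our problem has a logarithmic answer [Ma, Wu and Yang (2024), for Gaussian mixtures].

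Our argument starts from the fact that fourth moments of increments separate jumps from diffusion [Pawula (1967)]. The closest result we know is that of Aznagulov (2026). He bounds below the number of states of a reversible chain that reproduces the two slowest Wright–Fisher modes, exactly or up to generator residuals. Proposition 3.2 below is an inequality of this kind. Such inequalities concern a generator and functions on its state space, and neither is observed here. Our main work is to construct suitable functions from photon correlations, for an arbitrary competing chain, without losing accuracy.

Section 2 constructs the confidence bound. Section 3 studies its growth, and Section 4 proves optimality. Section 5 gives examples, and Section 6 lists what remains open. All proofs are in the Appendix.

## 2. A lower confidence bound for the number of states

### 2.1. The model

An *equilibrium model* consists of a stationary, time-reversible Markov process $X$ and brightness functions $g_1,\dots,g_p\ge0$ with $\sum_ig_i\le1$. Thus an upper bound on the total arrival rate is known and fixes the unit of time. Given $X$, the counts $N_1,\dots,N_p$ of the $p$ detectors are independent Poisson processes with rates $\lambda_i(t)=g_i(X_t)$. They are observed on $[0,T]$. When $p=1$, we write $C(t)$ for the ACF of $\lambda$.

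Let $\pi$ be the stationary law and $e^{-tL}$ the semigroup of $X$. Then $L$ is self-adjoint and nonnegative on $L^2(\pi)$. Put $\mathcal E(u,v)=\langle u,Lv\rangle$ and $\mathcal E(u)=\mathcal E(u,u)$.

Let $\mathcal M_n$ be the class of equilibrium models with at most $n$ states. The transition rates are unrestricted, the chain may be reducible, and different states may be equally bright.

### 2.2. The estimator

Put $g_0=1$ and $N_0(t)=t$. Let $G_i$ denote multiplication by $g_i$, and let $R_s=(s+L)^{-1}$. A *word of order $k$* is a sequence $\omega=(i_1,s_1,\dots,s_{k-1},i_k)$ with $i_j\in\{0,\dots,p\}$ and $s_j\ge1$. Define
$$V_\omega=G_{i_1}R_{s_1}G_{i_2}\cdots R_{s_{k-1}}G_{i_k}1,\qquad \theta_\omega=\pi(V_\omega).$$
The number $\theta_\omega$ is a Laplace transform of a $k$-time correlation function of the rates. Its empirical version is
$$\hat\theta_\omega=\frac1T\int_{0<t_1<\dots<t_k\le T}\exp\Big\{-\sum_{j<k}s_j(t_{j+1}-t_j)\Big\}\,dN_{i_1}(t_1)\cdots dN_{i_k}(t_k).$$

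For $T\ge16$ let $m=\lceil\log\log T\rceil$. Let $\Omega$ be the set of words of order at most $m$ in which each $s_j$ is a power of two in $[1,T]$. For $0<\alpha<1$ put
$$\Lambda=|\Omega|\log T+\log\frac2\alpha,\qquad \tau=\frac{(27m)^m(2|\Omega|/\alpha)^{1/2}+1+(m\Lambda)^{1/2}}{\sqrt T}.$$
Our bound is the size of the smallest model that fits these correlations:
$$\hat n=\min\Big\{n:\ \text{some model in }\mathcal M_n\text{ has }\max_{\omega\in\Omega}|\theta_\omega-\hat\theta_\omega|<\tau\Big\},$$
with $\min\emptyset=\infty$.

**Theorem 2.1.** *For every $T\ge16$, every $n$ and every model in $\mathcal M_n$, we have $\mathbb P(\hat n\le n)\ge1-\alpha$.*

Under slow mixing, $\hat\theta$ can be far from its expectation. The proof shows that it is still close to the correlations of *some* reversible chain on the same states.

From now on $\alpha$ may depend on $T$, subject to $\log\alpha=o(\log T)$. Since $|\Omega|=T^{o(1)}$, this gives $\tau=T^{-1/2+o(1)}$.

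## 3. Growth of the bound under a continuum

### 3.1. Second-order and fourth-order information

The ACF carries little information about the number of states. The next statement is a version of the standard approximation by exponential sums [see, e.g., Beylkin and Monzón (2005)].

**Proposition 3.1.** *Consider an equilibrium model with $p=1$ and finite $C'(0^+)$. Some model with $O(\log^2T)$ states has the same mean rate and an ACF within $O(1/T)$ of $C$ on $[0,T]$.*

Fourth-order quantities behave differently. For a finite chain with rates $q(x,y)$, put $c_{xy}=\pi(x)q(x,y)$ and $\Delta u=u(x)-u(y)$. With sums over unordered pairs, $\mathcal E(u)=\sum c_{xy}(\Delta u)^2$. Define
$$J(u)=\sum c_{xy}(\Delta u)^4=4\mathcal E(u^3,u)-3\mathcal E(u^2).\tag{3.1}$$
The second equality follows by expanding each summand. Identities of this type also underlie fourth moment theorems [Döbler and Peccati (2018)]. For a diffusion, the right side of (3.1) vanishes.

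**Proposition 3.2.** *Every function $u$ on a reversible chain with $n$ states satisfies*
$$4\,\mathcal E(u)^3\le(n-1)^2\,\|Lu\|_{L^1(\pi)}^2\,J(u).$$

If $J$ could be measured to accuracy $T^{-1/2}$, this would certify about $T^{1/4}$ states. But $J(g)$ cannot be measured. Short-lived states can make it arbitrarily large while changing the data arbitrarily little. We must work instead with a smoothed brightness, whose powers are not directly visible in photon correlations.

### 3.2. The main lower bound

Let $\Gamma(u,v)=\frac12\{uLv+vLu-L(uv)\}$. The first assumption describes smooth motion without jumps.

**Assumption 1.** $X$ is ergodic. The domain of $L$ contains an algebra $\mathcal T$ with $1,g_1,\dots,g_p\in\mathcal T$ and $L\mathcal T\subset\mathcal T$, on which $\Gamma(uv,w)=u\Gamma(v,w)+v\Gamma(u,w)$.

The second says that the vector $g=(g_1,\dots,g_p)$ moves in at least $d$ directions.

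**Assumption 2.** $\Gamma(g_i,g_j)=A_{ij}(g)$ for a measurable matrix function $A$, and $A(g)$ has rank at least $d\ge1$ almost surely.

The third says that the rates form a diffusion with polynomial coefficients, of any degree.

**Assumption 3.** Each $A_{ij}(g)$ and each $Lg_i$ is a polynomial in $g$.

**Theorem 3.3.** *For every $\eta>0$, we have $\mathbb P(\hat n\ge T^{\beta-\eta})\to1$ as $T\to\infty$, where*

(a) *$\beta=1/8$ under Assumption 1, provided $\mathcal E(g_i)>0$ for some $i$;*

(b) *$\beta=d/8$ under Assumptions 1 and 2;*

(c) *$\beta=d/4$ under Assumptions 1–3.*

For $p=1$, the proviso in (a) is simply $C'(0^+)\ne0$. No part of the theorem requires a spectral gap or an integrable ACF.

## 4. Optimality

Let $X$ be the diffusion on $(\mathbb R/2\pi\mathbb Z)^d$ with
$$Lu=-e^{U}\,\nabla\cdot(e^{-U}a\nabla u).\tag{4.1}$$
Here the energy landscape $U$ is smooth, and the diffusion tensor $a$ is smooth and positive definite. Suppose the $g_i$ are smooth and strictly positive. Assumption 1 then holds with $\mathcal T=C^\infty$. Let $P^T$ be the law of the photon record.

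**Theorem 4.1.** *There is a constant $C$ with the following property. For every integer $\ell\ge1$, some model in $\mathcal M_{\ell^d}$ has record laws $P_\ell^T$ satisfying*
$$\mathrm{KL}(P_\ell^T\,\|\,P^T)\le CT\ell^{-4}\qquad\text{for all }T.$$
*Consequently, every statistic $\tilde n$ with the coverage property of Theorem 2.1 satisfies*
$$P^T(\tilde n>\ell^d)\le\alpha+(CT)^{1/2}\ell^{-2}.$$

Combining the three theorems gives our main conclusion.

**Corollary 4.2.** *Suppose that the model (4.1) also satisfies Assumptions 2 and 3, with rank $d$.*

(a) *With $\alpha=1/\log T$,*
$$\frac{\log\hat n}{\log T}\to\frac d4\qquad\text{in probability.}$$

(b) *The total variation distance from $P^T$ to the set of record laws of $\mathcal M_n$ tends to $1$ if $n\le T^{d/4-\eta}$ for some $\eta>0$. It tends to $0$ if $n/T^{d/4}\to\infty$.*

In particular, $4\log\hat n/\log T$ consistently estimates the dimension.

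## 5. Examples

**Diffusion on an energy landscape.** Diffusion along a reaction coordinate is a standard model for photon correlations [Gopich et al. (2009)]. In (4.1), take $g_i=(2+\cos x_i)/(3d)$. Let $U$ be any polynomial in $\cos x_1,\dots,\cos x_d$, and let $a$ be diagonal with positive entries that are also such polynomials. Then $\Gamma(\cos x_i,\cos x_j)=\mathbf 1_{\{i=j\}}a_{ii}\sin^2x_i$ and
$$L\cos x_i=a_{ii}\cos x_i+(\partial_ia_{ii}-a_{ii}\partial_iU)\sin x_i.$$
Both are polynomials in the cosines, so Corollary 4.2 applies. The landscape may have any number of wells. With $2d$ detectors whose rates are affine in $\cos x_i$ and $\sin x_i$, both $U$ and $a$ may be arbitrary trigonometric polynomials, with $a$ positive definite.

**A continuum with a two-state ACF.** Take $d=1$, $U=0$ and $a=1$ above. Then $C(t)=e^{-t}/18$, and the centered three-time correlations vanish. The symmetric two-state chain with switching rates $1/2$ and brightnesses $(2\pm2^{-1/2})/3$ has exactly the same correlations through order three.

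Rank arguments also give little here. The functions $V_\omega$ of order at most $k$ lie in the span of $1,\cos x,\dots,\cos kx$, which has dimension $k+1$. Nevertheless, the record certifies $T^{1/4+o(1)}$ states.

**Long-range dependent rates.** Let $\lambda(t)=\phi(W(t))$, where $\phi:\mathbb R\to[0,1]$ is smooth and nonconstant, with bounded derivatives. Let $W$ be a centered Gaussian process with covariance $(1+b|t|)^{-H}$, where $b,H>0$. This is the covariance family simulated by Zhang and Kou, and it has long memory for $H\le1$.

The covariance equals $\int e^{-r|t|}\nu(dr)$ for a gamma law $\nu$. Consider centered Gaussian processes $W_0=W,W_1,\dots$ with
$$\operatorname{cov}(W_j(0),W_k(t))=\int r^{j+k}e^{-r|t|}\nu(dr).$$
Polynomials are dense in $L^2(\nu)$, so $X=(W_k)_{k\ge0}$ is an ergodic, reversible Ornstein–Uhlenbeck process. It has $LW_k=W_{k+1}$ and constant $\Gamma(W_j,W_k)$. Assumption 1 holds for the algebra of smooth functions of finitely many $W_k$ with polynomially bounded derivatives. Hence at least $T^{1/8-o(1)}$ states are certified, however small $H$ is.

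## 6. Conclusion

For a molecule in equilibrium, photon data can give a valid lower bound on the number of conformational states. Under continuous motion the bound grows polynomially with the record length. For polynomial diffusions, the best possible exponent is one quarter of the dimension.

Several questions remain. Without Assumption 3, we have only placed the exponent for a model (4.1) satisfying Assumption 2 between $d/8$ and $d/4$. We do not know whether one detector can certify $T^{d/4}$ states when $d>1$, or what the exponent is when the competing chains may violate detailed balance. Finally, the constants in $\tau$ are conservative, and we make no claim that $\hat n$ can be computed efficiently.

## Appendix: Technical proofs

We generate the photons by thinning a unit-rate Poisson process $\Pi$ that is independent of $X$. The occupation measure is $\hat\pi(u)=T^{-1}\int_0^Tu(X_t)\,dt$. For $u$ in the domain of $L$, let
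$$M^u_t=u(X_t)-u(X_0)+\int_0^tLu(X_s)\,ds.$$
We take a càdlàg version of this martingale. Its variance is $2t\mathcal E(u)$.

On a finite chain, expanding each summand gives the ground state identity
$$\mathcal E(\varphi b)=\langle\varphi L\varphi,b^2\rangle+\sum c_{xy}\,\varphi(x)\varphi(y)(\Delta b)^2.\tag{A.1}$$

### A.1. Proof of Theorem 2.1

**Lemma A.1.** *In every equilibrium model, for $T\ge1$ and every word $\omega$ of order $k$,*
$$\mathbb E\{\hat\theta_\omega-\hat\pi(V_\omega)\}^2\le(27k)^{2k}/T.$$

*Proof.* Put $Y_0=1$ and, for $1\le j<k$,
$$Y_j(t)=\int_{(0,t]}e^{-s_j(t-u)}Y_{j-1}(u-)\,dN_{i_j}(u).$$
Then $T\hat\theta_\omega=\int_0^TY_{k-1}(t-)\,dN_{i_k}(t)$. Define backward $W_k=1$, $V_j=g_{i_j}W_j$ and $W_j=R_{s_j}V_{j+1}$. These functions take values in $[0,1]$, and $V_1=V_\omega$. The spectral theorem gives $\mathcal E(W_j)\le1/4$.

Let $\tilde N_i=N_i-\int g_i(X_t)\,dt$. The martingale $M^{W_j}$ has no jumps in common with $\Pi$. The product rule for $Y_jW_j(X)$ therefore gives
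$$\int_0^T\{Y_jV_{j+1}-Y_{j-1}V_j\}\,dt=-Y_j(T)W_j(X_T)+\int_0^TW_jY_{j-1}\,d\tilde N_{i_j}+\int_0^TY_j\,dM^{W_j},$$
with left limits in the stochastic integrals. Sum over $j<k$ and add $\int Y_{k-1}\,d\tilde N_{i_k}$. This expresses $T\{\hat\theta_\omega-\hat\pi(V_\omega)\}$ as a sum of at most $3k$ boundary terms and stochastic integrals.

Since every $s_j\ge1$, we have $Y_j(t)\le Z(t)^j$, where
$$Z(t)=\int_{(-\infty,t]}e^{-(t-u)/k}\{d\Pi(u)+du\}.$$
The process $Z$ is independent of $X$, and Campbell's formula gives $\mathbb Ee^{Z(t)}\le e^{3k}$. Hence $\mathbb EZ(t)^{2j}\le(2k)!\,e^{3k}\le(9k)^{2k}$. Each of the terms thus has $L^2$ norm at most $(9k)^k\sqrt T$, and $3k\le3^k$. ∎

Now fix a model in $\mathcal M_n$. We use the tilting of Donsker and Varadhan (1975), and a nonasymptotic bound as in Wu (2000).

Let $\xi=(\hat\pi(V_\omega))_{\omega\in\Omega}$. By Lemma A.1, with probability at least $1-\alpha/2$,
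$$\|\hat\theta-\xi\|_\infty\le(27m)^m\{2|\Omega|/(\alpha T)\}^{1/2}.\tag{A.2}$$
Partition $[0,1]^\Omega$ into at most $T^{|\Omega|}$ cubes of side at most $T^{-1/2}$. With probability at least $1-\alpha/2$, the vector $\xi$ falls in a cube $B$ with $\mathbb P(\xi\in B)\ge e^{-\Lambda}$. Fix such a cube and put
$$\nu=\mathbb E(\hat\pi\mid\xi\in B),\qquad\varphi=(d\nu/d\pi)^{1/2}.$$
The vector $(\nu(V_\omega))_\omega$ lies in the closure of $B$.

For $\psi>0$, the operator $L-L\psi/\psi$ is nonnegative by (A.1). The Feynman–Kac formula gives $\mathbb E\exp\{T\hat\pi(L\psi/\psi)\}\le1$. Jensen's inequality on the event $\{\xi\in B\}$ then yields $\nu(L\psi/\psi)\le\Lambda/T$. Taking $\psi=\varphi+\eta$ and letting $\eta\downarrow0$, we get
$$\mathcal E(\varphi)\le\Lambda/T.$$

Consider the chain on $\{\varphi>0\}$ with rates $q(x,y)\varphi(y)/\varphi(x)$ and the same brightnesses. It is reversible for $\nu$, so it belongs to $\mathcal M_n$. Its relative entropy on $[0,t]$, with respect to the original chain started from $\nu$, is
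$$t\sum_{x\ne y}c_{xy}\Big\{\varphi(x)\varphi(y)\log\frac{\varphi(y)}{\varphi(x)}-\varphi(x)\varphi(y)+\varphi(x)^2\Big\}=t\,\mathcal E(\varphi).$$
Here the sum is over ordered pairs, and the logarithmic terms cancel by antisymmetry. By Pinsker's inequality, the correlations $\theta'_\omega$ of the new chain satisfy
$$|\theta'_\omega-\nu(V_\omega)|\le\int_{\mathbb R_+^{k-1}}e^{-\sum t_j}\Big(\frac{\Lambda}{2T}\sum t_j\Big)^{1/2}dt<(m\Lambda/T)^{1/2}.$$
Together with (A.2), this gives $\|\hat\theta-\theta'\|_\infty<\tau$ with probability at least $1-\alpha$. ∎

### A.2. Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* Write $C(t)=\int e^{-rt}\nu(dr)$, where $\int r\,\nu(dr)=|C'(0^+)|$. Move the mass outside $[T^{-2},T]$ to $r=0$. This changes $C$ by $O(1/T)$ on $[0,T]$.

Divide the remaining range into $O(\log T)$ dyadic intervals. On each, replace $\nu$ by a Gauss quadrature with $O(\log T)$ nodes. Since $|e^{-rt}|\le1$ for $\operatorname{Re}r\ge0$, the quadrature error decreases geometrically in the number of nodes, uniformly in $t$. The total error is again $O(1/T)$.

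For each node $r$, take a two-state chain with relaxation rate $r$, mean rate $\mu=\pi(g)$ and variance $C(0)$. Its brightnesses can be chosen in $[0,1]$ because $C(0)\le\mu(1-\mu)$. The disjoint union of these chains, weighted in proportion to the masses of the nodes, is the required model. ∎

*Proof of Proposition 3.2.* Let $y_1<y_2<\cdots$ be the values of $u$. Put $\delta_k=y_{k+1}-y_k$ and $\rho_k=\mathcal E(u,\mathbf 1_{\{u>y_k\}})\ge0$. Since $\pi(Lu)=0$, we have $\rho_k\le\|Lu\|_1/2$. Splitting each jump into the gaps that it crosses gives
$$\mathcal E(u)=\sum\rho_k\delta_k,\qquad J(u)\ge\sum\rho_k\delta_k^3.$$
Hölder's inequality gives $\mathcal E(u)^3\le(\sum\rho_k)^2J(u)$, and there are at most $n-1$ gaps. ∎

### A.3. Proof of Theorem 3.3

Suppose that $\mathbb P(\hat n\le T^\gamma)$ stays bounded away from zero along a sequence $T_j\ge2^j$. It suffices to show that $\gamma\ge\beta$. All limits are along this sequence or its subsequences.

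Put $\varepsilon=T^{-1/2}$, and write $x\prec y$ for $|x|\le T^{o(1)}y$. Replace $\mathcal T$ by the smallest $L$-invariant algebra containing $1$ and the $g_i$. It has countable dimension.

**Step 1: Reduction to a deterministic problem.** Almost surely, for all $u,v\in\mathcal T$,
$$\max_{\omega\in\Omega}|\hat\theta_\omega-\hat\pi(V_\omega)|\prec\varepsilon,\qquad\hat\pi(u)\to\pi(u),\qquad\hat\pi(uLv-vLu)\prec\varepsilon.\tag{A.3}$$
The first statement follows from Lemma A.1 and the Borel–Cantelli lemma. The second is the ergodic theorem.

For the third we use forward and backward martingales [Lyons and Zheng (1988)]. Along partitions of $[0,T]$ with vanishing mesh, the sums
$$\sum_l\{u(X_{t_l})v(X_{t_{l+1}})-v(X_{t_l})u(X_{t_{l+1}})\}$$
converge to $M-T\hat\pi(uLv-vLu)$, where $M=\int u\,dM^v-\int v\,dM^u$. Time reversal changes the sign of these sums and preserves both $\hat\pi$ and the law of $X$. Hence $2T\hat\pi(uLv-vLu)=M+M'$, where $M'$ has the same law as $M$. Since $\langle M^u\rangle_t=2\int_0^t\Gamma(u,u)(X_s)\,ds$ and elements of $\mathcal T$ have all moments, $\mathbb EM^2=O(T)$. The Borel–Cantelli lemma applies again.

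With positive probability, $\hat n\le T^\gamma$ infinitely often. Fix such a realization that satisfies (A.3) and the countably many further almost sure bounds used in Lemma A.2 below. Along a subsequence we obtain reversible chains, with at most $T^\gamma$ states, whose correlations $\theta^*_\omega$ satisfy
$$\max_{\omega\in\Omega}|\theta^*_\omega-\hat\pi(V_\omega)|\prec\varepsilon.\tag{A.4}$$
Write $\pi_*$ and $h_i$ for the stationary law and brightnesses of the chain. Operators, inner products and norms applied to functions on the chain are those of the chain.

**Step 2: Copying functions to the chain.** Let $r=r_T\to\infty$ be a deterministic sequence of integers, and put $\kappa=\lfloor\sqrt r\rfloor$. Let $s$ be the least power of two with $s^r\ge T$. In any model define
$$B=1-\prod_{j=1}^rLR_{2^js},\qquad S=B^\kappa,\qquad\tilde G_i=SG_iS.$$
By partial fractions, $B=\sum_jc_j\,2^js\,R_{2^js}$, where the $c_j$ depend only on $r$. Also $LR_t=1-tR_t$.

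For fixed $k$ and large $T$, the operator $L^kS=(LB)^kB^{\kappa-k}$ is therefore a linear combination of nonempty products of at most $\kappa$ resolvents. The coefficients are the same in every model. Their absolute sum is at most $C_rs^{\kappa+k}$, and $s^{\kappa+k}\prec1$.

Choose $r$ to grow so slowly that $r=o(m)$, $C_r2^r\prec1$, and $\|L^{k+r}u\|_{L^2(\pi)}\prec1$ for every fixed $k$ and $u\in\mathcal T$. Then $L^kS$ has norm $\prec1$ on $L^2$ and on $L^\infty$, in every model. Since $0\le1-S\le\kappa L^r/T$ as functions of $L$, the true model satisfies
$$\|L^k(1-S)u\|_{L^2(\pi)}\prec1/T\qquad(u\in\mathcal T).\tag{A.5}$$

Let $P$ range over fixed polynomials in noncommuting variables. Let $\mathcal V\subset\mathcal T$ be the space of functions $P(G,L)1$ in the true model. We call $a$ a *copy* of $u\in\mathcal V$, and write $a\sim u$, if for some $P$
$$u=P(G,L)1\ \text{ in the true model},\qquad a=P(\tilde G,L)1\ \text{ in the chain}.$$
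On the chain we use the mutually dual norms
$$\|a\|_+^2=\langle a,(1+L)a\rangle,\qquad\|a\|_-^2=\langle a,R_1a\rangle.$$

**Lemma A.2.** *Let $a\sim u$ and $b\sim v$, and put $z=\tilde G_ia-h_ia$. Then $La\sim Lu$, $\tilde G_ia\sim g_iu$ and $\|a\|_\infty\prec1$. Moreover,*
$$\langle a,b\rangle-\hat\pi(uv)\prec\varepsilon,\qquad\langle z,b\rangle\prec\varepsilon,\qquad\|z\|_-^2\prec\varepsilon.$$

*Proof.* The first three statements follow from the definitions, the bounds on $L^kS$, and $L1=0$. In the true model, replace the factors $S$ by $1$ one at a time, starting from the right. By (A.5),
$$\|P(\tilde G,L)1-P(G,L)1\|_{L^2(\pi)}\prec1/T.\tag{A.6}$$

Let $P$ and $Q$ define $a$ and $b$, and let a star denote reversal of each monomial. With all polynomials evaluated at $(\tilde G,L)$, consider the expressions
$$SQ^*P1,\qquad SQ^*(\tilde G_i-G_i)P1,\qquad SP^*(\tilde G_i-G_i)R_1(\tilde G_i-G_i)P1.$$
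In the chain, their $\pi_*$-means are $\langle a,b\rangle$, $\langle z,b\rangle$ and $\|z\|_-^2$.

Each expression is a linear combination of the $V_\omega$ with $\omega\in\Omega$. Indeed, successive $G$'s are separated by resolvents, and the identity $G_0$ can be inserted between adjacent resolvents and at either end. The words have order $O(\kappa)$. The coefficients are the same in both models and have absolute sum $\prec1$. By (A.4), the $\pi_*$-mean in the chain differs from the $\hat\pi$-mean in the true model by $\prec\varepsilon$.

In the true model, (A.5) and (A.6) show that the three expressions are within $\prec1/T$ in $L^2(\pi)$ of $Q^*(G,L)u$, $0$ and $0$. Since $\mathbb E\hat\pi(|\phi|)\le\|\phi\|_{L^2(\pi)}$, the $\hat\pi$-means of these errors are almost surely $\prec\varepsilon$. These are the further bounds mentioned in Step 1; it suffices to impose them for monomials $P$ and $Q$.

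Finally, move the letters of $Q^*$ across one at a time, using the last statement of (A.3). This gives $\hat\pi(Q^*(G,L)u)-\hat\pi(uv)\prec\varepsilon$. ∎

We record two consequences. First, for every copy $b$,
$$a\sim0\quad\Longrightarrow\quad\|a\|_+\prec\sqrt\varepsilon\ \text{ and }\ \langle a,b\rangle\prec\varepsilon.\tag{A.7}$$
Second, a copy $a$ has $\|a\|_\infty+\|La\|_\infty\prec1$. By (A.1) and duality, uniformly over all functions $\phi$ on the chain,
$$\|a\phi\|_+\prec\|\phi\|_+,\qquad\|a\phi\|_-\prec\|\phi\|_-.\tag{A.8}$$

**Step 3: Copies nearly preserve products.** Choose copies $\bar u\sim u$ that depend linearly on $u\in\mathcal V$, with $\bar1=1$. Let $\mathcal A\subset\mathcal V$ be the algebra of polynomials in $g$. For $u\in\mathcal A$ and $v\in\mathcal V$, define
$$D(u,v)=\bar u\,\bar v-\overline{uv}.$$
Put $e_i=h_i-\bar g_i$. Then
$$D(g_i,v)=-e_i\bar v+y,\qquad y=(h_i\bar v-\tilde G_i\bar v)+(\tilde G_i\bar v-\overline{g_iv}).\tag{A.9}$$
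By Lemma A.2 and (A.7), both $e_i$ and $y$ have $\|\cdot\|_-$ norm $\prec\sqrt\varepsilon$. Their inner products with any copy are $\prec\varepsilon$.

Direct expansion gives
$$D(u_1u_2,v)=\bar u_1D(u_2,v)-\bar vD(u_1,u_2)+D(u_1,u_2v).\tag{A.10}$$
Using (A.8) and induction on the degree of $u$, we obtain
$$\|D(u,v)\|_-\prec\sqrt\varepsilon\qquad(u\in\mathcal A,\ v\in\mathcal V).\tag{A.11}$$

For $u\in\mathcal A$, write $D=D(u,u)$. Substitute $\bar u^2=\overline{u^2}+D$ and $\bar u^3=\overline{u^3}+D(u,u^2)+\bar uD$ into (3.1). The result is
$$J(\bar u)+3\mathcal E(D)=\Big[4\langle\overline{u^3},L\bar u\rangle-3\mathcal E(\overline{u^2})\Big]+4\langle D(u,u^2)+\bar uD,\,L\bar u\rangle-6\langle D,\,L\overline{u^2}\rangle.\tag{A.12}$$
Both terms on the left are nonnegative.

In the true model, Assumption 1 gives
$$4u^3Lu-3u^2L(u^2)=-\tfrac12L(u^4).$$
By Lemma A.2 and (A.3), the bracket in (A.12) is therefore $\prec\varepsilon$. The other terms are $\prec\sqrt\varepsilon$ by (A.11).

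We also have $\|D\|_+\prec1$ by (A.8), and $\|D\|_2^2\le\|D\|_+\|D\|_-$. Since $D(\cdot,\cdot)$ is symmetric and bilinear on $\mathcal A$, polarization shows that
$$J(\bar u)+\|D(u,v)\|_+^2\prec\delta\qquad\text{for all }u,v\in\mathcal A\tag{A.13}$$
holds with $\delta=\sqrt\varepsilon$.

This proves (a). Indeed, $\mathcal E(\bar g_i)\to\mathcal E(g_i)>0$ and $\|L\bar g_i\|_1\prec1$. Proposition 3.2 gives $1\prec T^{2\gamma}\sqrt\varepsilon$, so $\gamma\ge1/8$.

**Step 4: Improving the error under Assumption 3.** Assumption 3 and the chain rule give $L\mathcal A\subset\mathcal A$. Suppose that (A.13) holds for some $\delta\ge\varepsilon$. We show that it holds with $\sqrt{\varepsilon\delta}$ in place of $\delta$.

For $u,v,w\in\mathcal A$, put $t(u,v,w)=\langle D(u,v),\bar w\rangle$. For $w'\in\mathcal A$, (A.11) and (A.13) give
$$\langle\overline{w'}\,D(u,v),\bar w\rangle-t(u,v,ww')=\langle D(u,v),D(w,w')\rangle\prec\sqrt{\varepsilon\delta}.\tag{A.14}$$
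By (A.9),
$$t(g_i,v,w)=-\langle e_i,\overline{vw}\rangle-\langle e_i,D(v,w)\rangle+\langle y,\bar w\rangle\prec\sqrt{\varepsilon\delta}.$$
Pair (A.10) with $\bar w$ and apply (A.14). Induction on the degree of $u$ then gives $t(u,v,w)\prec\sqrt{\varepsilon\delta}$ for all $u,v,w\in\mathcal A$.

In the last two terms of (A.12), replace $L\bar u$ by $\overline{Lu}$ and $L\overline{u^2}$ by $\overline{L(u^2)}$. By (A.7), (A.8) and (A.11), this changes them by $\prec\varepsilon$. Because $Lu$ and $L(u^2)$ belong to $\mathcal A$, the resulting terms are $\prec\sqrt{\varepsilon\delta}$, by the bound on $t$ and (A.14). Also $\|D\|_2^2\le\|D\|_+\|D\|_-\prec\sqrt{\varepsilon\delta}$. Polarization proves the claim.

Iterating, (A.13) holds with $\delta=\varepsilon^{1-2^{-k}}$ for every fixed $k$. By the definition of $\prec$, it holds with $\delta=\varepsilon$.

**Step 5: Counting states.** Take $\delta=\sqrt\varepsilon$ in case (b) and $\delta=\varepsilon$ in case (c). Put $f_i=\bar g_i$ and $\bar A_{ij}=\overline{\Gamma(g_i,g_j)}$. Note that $\|L\phi\|_-\le\|\phi\|_+$. The definition of $\Gamma$, together with (A.7), (A.8), (A.11) and (A.13), gives
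$$J(f_i)\prec\delta,\qquad\|\Gamma(f_i,f_j)-\bar A_{ij}\|_-\prec\sqrt\delta,\qquad\|Lf_i\|_\infty+\mathcal E(\bar A_{ij})\prec1.\tag{A.15}$$

We first identify the limit law of $\bar A$. For each polynomial $\phi$, (A.8) and (A.11) give $\|\phi(f)-\overline{\phi(g)}\|_2\to0$. Hence the moments of $f$ under $\pi_*$ converge to those of the bounded vector $g$, and $f$ converges to $g$ in law. By Lemma A.2,
$$\|\bar A_{ij}-\overline{\phi(g)}\|_2\to\|A_{ij}(g)-\phi(g)\|_{L^2(\pi)}.$$
The right side can be made arbitrarily small by the choice of $\phi$. Thus $\bar A$ converges in law to $A(g)$.

Fix $0<\eta<1/4$. By Assumption 2, there is a compact set $\mathcal K$ of symmetric matrices, each with $d$ eigenvalues at least some $c>0$, such that $\pi_*(\bar A\in\mathcal K)\ge1-\eta/2$ for large $T$.

From now on $X$ denotes the chain. For $\rho\in[\delta^{1/2-\eta},\delta^\eta]$, put
$$Z=\{f(X_{\rho^2})-f(X_0)\}/\rho,\qquad M_t=M^f_{\rho^2t}/\rho.$$
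Then $|Z-M_1|\prec\rho$, and $\langle M\rangle_1=2\rho^{-2}\int_0^{\rho^2}\Gamma(f,f)(X_s)\,ds$. For $t\le1$, the spectral theorem gives
$$\mathbb E\Big(\int_0^t\phi(X_s)\,ds\Big)^2\le4t\|\phi\|_-^2,\qquad\mathbb E\{\phi(X_t)-\phi(X_0)\}^2\le2t\mathcal E(\phi).$$
Hence, by (A.15),
$$\mathbb E\|\langle M\rangle_1-2\bar A(X_0)\|+\mathbb E\sum_{t\le1}|M_t-M_{t-}|^4\prec\frac{\sqrt\delta}{\rho}+\rho+\frac\delta{\rho^2}\prec\delta^\eta.$$
By Markov's inequality, there is a set $B_\rho$ of initial states with $\pi_*(B_\rho)\ge1-\eta$ on which $\bar A\in\mathcal K$ and the two conditional expectations are at most $\delta^{\eta/2}$.

We use the following martingale central limit theorem [Liptser and Shiryaev (1989), Chapter 5]. If $\langle M\rangle_1$ converges in probability to a constant matrix, and the expected sum of fourth powers of the jumps tends to zero, then $M_1$ converges to the centered normal law with that covariance. Thus every sequence of pairs $(\rho,x)$ with $x\in B_\rho$ has a subsequence along which $Z$, given $X_0=x$, converges to $N(0,2A')$ for some $A'\in\mathcal K$. Moreover, $\mathbb E_x|Z|^2$ is bounded.

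Fix a large integer $K$. These normal laws give mass at most $C_1K^{-d}$ to every closed cube of side $1/K$. By tightness and the subsequence statement, for large $T$ the conditional law of $Z$ gives mass at most $2C_1K^{-d}$ to every such cube. This holds uniformly in $\rho$ and $x\in B_\rho$. The constants $C_1,C_2,C_3$ in this step do not depend on $K$.

We finish by adding entropies over scales, as in Hochman and Shmerkin (2012). Let $H_j$ be the Shannon entropy, under $\pi_*$, of the cube of the grid $K^{-j}\mathbb Z^p$ that contains $f$. Take $\rho=K^{-j}$ in the range above.

Given $X_0=x\in B_\rho$, the cube of side $\rho/K$ containing $f(X_{\rho^2})$ has entropy at least $d\log K-\log(2C_1)$. The cube of side $\rho$ containing it has entropy at most $C_2$, because $\mathbb E_x|Z|^2$ is bounded. Now $H_{j+1}-H_j$ is the conditional entropy of the small cube given the large one. Conditioning also on $X_0$ can only reduce it, so
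$$H_{j+1}-H_j\ge(1-\eta)(d\log K-C_3).$$
Every $H_j$ lies between $0$ and $\gamma\log T$. Summing over the admissible $j$ gives
$$\gamma\log T\ge(1-\eta)(d\log K-C_3)\Big\{\frac{(1/2-2\eta)\log(1/\delta)}{\log K}-1\Big\}.$$
Divide by $\log T$. Let $T\to\infty$, then $K\to\infty$, and then $\eta\to0$. We obtain $\gamma\ge d/8$ when $\delta=T^{-1/4}$, and $\gamma\ge d/4$ when $\delta=T^{-1/2}$. ∎

### A.4. Proof of Theorem 4.1

We construct a grid chain and compare the two filters by a stability argument [cf. Le Gland and Oudjane (2004)]. The constants $c$ and $C$ depend only on the diffusion model.

**The chain.** There are finitely many $e\in\mathbb Z^d$ and smooth weights $w_e\ge0$ with
$$a(x)=\sum_ew_e(x)\,ee^\top$$
[Motzkin and Wasow (1953)]. Indeed, each positive definite matrix is interior to a cone generated by finitely many matrices $ee^\top$. This gives smooth weights locally, and a partition of unity joins them.

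Put $h=2\pi/\ell$. On the grid of mesh $h$, let the chain jump from $x$ to $x\pm he$ at rate
$$h^{-2}e^{U(x)}\,(e^{-U}w_e)(x\pm he/2).$$
It is reversible for $\pi_h\propto e^{-U}$. Give it the brightnesses $g_i$, and let $-L_h$ be its generator. Taylor's formula gives
$$\max_{\rm grid}|(L-L_h)u|+|\pi_h(u)-\pi(u)|\le Ch^2\|u\|_{C^4}.\tag{A.16}$$

**The filters.** Put $\tilde L=L+\sum_{i\ge1}G_i$. If the photons in $(s,t]$ have times and detectors $(t_1,i_1),\dots,(t_k,i_k)$, define
$$F_{s,t}=e^{-(t_1-s)\tilde L}G_{i_1}e^{-(t_2-t_1)\tilde L}\cdots G_{i_k}e^{-(t-t_k)\tilde L}.$$
The intensity of $N_i$ given the observed past is $\hat\lambda_i(t)=\pi(F_{0,t}g_i)/\pi(F_{0,t}1)$. Define $F^h_{s,t}$ and $\hat\lambda^h_i(t)$ in the same way for the chain. Since the $g_i$ are bounded away from zero, the likelihood formula for counting processes gives
$$\mathrm{KL}(P^T_\ell\,\|\,P^T)\le C\sum_i\int_0^T\mathbb E_\ell\{\hat\lambda^h_i(t)-\hat\lambda_i(t)\}^2\,dt.\tag{A.17}$$

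Fix $t$ and $i$. Put $v_s=F_{s,t}g_i$, $w_s=F_{s,t}1$ and
$$\Phi(s)=\frac{\pi_h(F^h_{0,s}v_s)}{\pi_h(F^h_{0,s}w_s)}.$$
Then $\Phi(t)=\hat\lambda_i^h(t)$, and $\Phi(s)$ lies in the range of $v_s/w_s$. The function $\Phi$ is continuous at photon times. Between them,
$$\Phi'(s)=\frac{\pi_h\big(F^h_{0,s}(L-L_h)\{v_s-\Phi(s)w_s\}\big)}{\pi_h(F^h_{0,s}w_s)}.$$
Let $\psi(s)$ be the supremum of $\|v_s-yw_s\|_{C^4}/\min w_s$ over $y$ in the range of $v_s/w_s$. By (A.16) and the positivity of $F^h_{0,s}$,
$$|\hat\lambda^h_i(t)-\hat\lambda_i(t)|\le Ch^2\Big\{\psi(0)+\int_0^t\psi(s)\,ds\Big\}.\tag{A.18}$$

**Decay of $\psi$.** Suppose $(s,s+1]$ contains $k$ photons. The transition density of $X$ at time one is bounded above and away from zero. By the Feynman–Kac formula, the kernel of $F_{s,s+1}$ with respect to $\pi$ lies between $c^{k+1}$ and $C$.

Now $v_s/w_s$ is obtained from $v_{s+1}/w_{s+1}$ by a Markov kernel with the minorant $(c^{k+1}/C)\,w_{s+1}\,d\pi/\pi(w_{s+1})$. After decreasing $c$, we get
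$$\operatorname{osc}(v_s/w_s)\le(1-c^{k+1})\operatorname{osc}(v_{s+1}/w_{s+1}),\qquad\min w_s\ge c^{k+1}\pi(w_{s+1}).\tag{A.19}$$

Choose an integer $b$ with $2b>4+d/2$. The norms $\|(1+\tilde L)^{\pm b}u\|_2$ are equivalent to the Sobolev norms of $H^{\pm2b}$. In both norms the semigroup $e^{-u\tilde L}$ is a contraction and the $G_i$ are bounded. For $u\le1$, the semigroup maps $H^{-2b}$ to $H^{2b}$ with norm at most $Cu^{-2b}$. One of the gaps in $F_{s,s+1}$ has length at least $1/(k+1)$. Since $L^1\subset H^{-2b}$ and $H^{2b}\subset C^4$, it follows that
$$\|F_{s,s+1}\phi\|_{C^4}\le C^{k+1}\|\phi\|_{L^1(\pi)}.$$
Apply this to $\phi=v_{s+1}-yw_{s+1}$, noting that the range of $v_s/w_s$ is contained in that of $v_{s+1}/w_{s+1}$. With (A.19), we obtain
$$\psi(s)\le C^{k+1}\operatorname{osc}(v_{s+1}/w_{s+1}).$$
When $t-s<1$, the $H^{2b}$ bounds and the Feynman–Kac formula give $\psi(s)\le C^{k+1}$ directly.

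Let $k_j$ be the number of points of $\Pi$ in $(s+j,s+j+1]$. These independent Poisson variables dominate the photon counts, and
$$\psi(s)\le C^{k_0+1}\prod_{j=1}^{\lfloor t-s\rfloor-1}(1-c^{k_j+1}).$$
Thus $\{\mathbb E_\ell\psi(s)^2\}^{1/2}\le Ce^{-c(t-s)}$. By (A.18) and Minkowski's inequality, the integrand in (A.17) is at most $Ch^4$. This proves the first assertion. The second follows from Pinsker's inequality. ∎

### A.5. Proof of Corollary 4.2

The lower bound in (a) is Theorem 3.3(c). For the upper bound, apply Theorem 4.1 with $\tilde n=\hat n$ and $\ell=\lceil T^{1/4+\eta}\rceil$.

For (b), take $\alpha=1/\log T$. If $n\le T^{d/4-\eta}$, the event $\{\hat n>n\}$ has probability at most $\alpha$ under every model in $\mathcal M_n$, and probability tending to one under $P^T$. If $n/T^{d/4}\to\infty$, take $\ell=\lfloor n^{1/d}\rfloor$ in Theorem 4.1 and use Pinsker's inequality. ∎
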